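# COMPRESSIBILITY AND THE SIGN MATRIX IN COVARIANCE ESTIMATION FROM QUADRATIC MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks whether fast decay of the eigenvectors makes a sparse and low-rank covariance matrix easier to recover from quadratic measurements. For the usual relaxation, which combines the trace and the $\ell_1$ norm, it is known to do so in rank one. We show that every fixed rank $r\ge2$ behaves differently. Consider a generic power-law matrix of large dimension $n$, with $k$ nonzero rows and eigenvectors of effective sparsity $s$. Up to logarithmic factors, $s^2+k^2s^{-4/(r+2)}$ Gaussian measurements are necessary and sufficient for exact recovery. The most compressible matrices are therefore as hard as flat ones, and the easiest have an *intermediate* decay rate. The cause is the negative spectrum of the sign matrix. We then give another semidefinite program that is unaffected by the signs. It recovers all rank-$r$ matrices with fast power-law decay from $O(kr\log n)$ sub-Gaussian measurements, stably and regardless of their condition number.

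**Index Terms**— Quadratic Sampling, Convex Relaxation, Sign Matrix, Power-Law Decay, Sample Complexity

## 1. INTRODUCTION

Energy detectors, phaseless imaging systems and covariance sketches all observe a covariance matrix $\Sigma\in\mathbb R^{n\times n}$ through measurements

$$y_i=a_i^T\Sigma a_i+\eta_i,\qquad i=1,\dots,m,\tag{1}$$

written in short as $y=\mathcal A(\Sigma)+\eta$. When $\Sigma$ has rank $r$ and $k$ nonzero rows, it has about $kr$ degrees of freedom. The standard convex estimator is

$$\min_M\ \|M\|_1+\tau\operatorname{tr}M\quad\text{subject to}\quad M\succeq0,\ \ \|y-\mathcal A(M)\|_1\le\epsilon,\tag{2}$$

where $\|M\|_1$ is the entrywise norm and $\tau\ge0$.

Chen, Chi and Goldsmith [1] analyze (2), with $\lambda=1/\tau$. Their guarantee requires on the order of

$$\Big(k\sum_{l=1}^r\|u_l\|_1^2+r\nu^2\Big)\log n\tag{3}$$

measurements. Here the $u_l$ are the eigenvectors of $\Sigma$, and $\nu$ is the spectral norm of the negative part of $\operatorname{sign}(\Sigma)$. The first term is nearly optimal when the eigenvectors decay quickly. The second vanishes in rank one, and it is unusual because it ignores the magnitudes of the entries. We ask whether this term reflects the program or only its analysis.

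### 1.1. Contributions

We show that the sign term is necessary. At fixed rank, a rapidly decaying matrix with a fully nonzero $k\times k$ block needs about $\min\{n,k+\nu^2\}$ measurements, however $\tau$ is chosen. For $r\ge2$, the typical size of $\nu$ is of order $k$.

We then determine the sample complexity of (2), up to logarithms, for generic power-law matrices with any decay exponent $\alpha$. It is not monotone in $\alpha$. In rank two it falls from $k^2$ at $\alpha=1/2$ to $k^{4/3}$ at $\alpha=2/3$, and it returns to $k^2$ for all $\alpha\ge1$.

Finally, we remove the obstruction. Adding a group-sparsity penalty to (2) cannot give a nearly linear rate. Taking a maximum of the $\ell_1$ and $\ell_2$ norms *within each row* does, and it achieves (3) with the sign term deleted.

### 1.2. Related Work

For $\Sigma=xx^T$ with $\|x\|_2=1$, Li and Voroninski [2] prove that $O(k\|x\|_1^2\log n)$ measurements suffice, and that about $k^2$ are needed for flat $x$. The journal version [3] of [1] treats the joint structure only in rank one.

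In higher rank, [1] obtains a nearly optimal rate by assuming both decay and $\|\operatorname{sign}(\Sigma)\|=O(\sqrt k\,\mathrm{polylog}\,k)$. Forster's theorem [4] states that a $k\times k$ matrix of rank $r$ without zero entries has a sign matrix of norm at least $k/r$. The second assumption thus fails for such matrices at fixed rank.

General lower bounds for sums and maxima of norms appear in [5, 6]. They are limited by the ratio $\|\Sigma\|_1/\|\Sigma\|_F$, which stays bounded under fast decay, so they do not detect the effect studied here.

Nearly optimal rates are known for atomic norms without known efficient algorithms [7, 8] and for specially designed sketches [9]. They are also known for a nonconvex method under restricted isometry, peakiness and conditioning assumptions [10]. See [11] for the general problem.

Several ideas in our proofs come from earlier work. Bounding the positive part of a dual vector by a semidefinite test matrix follows [2]. Lemma 3 is a variant of the RIP-$\ell_2/\ell_1$ argument of [3], and uses the known fact that positivity can replace a trace penalty [12]. The matrix $B$ in Section 4.3 is modeled on the certificate of Fuchs [13]. Measurements of small magnitude have been used to initialize phase retrieval [14].

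### 1.3. Organization

Section 2 introduces the models, Section 3 states the results, and Section 4 proves them. Section 5 concludes.

## 2. SIGNAL MODELS

### 2.1. Measurement Model

In the *sub-Gaussian model*, the entries of the $a_i$ are i.i.d. sub-Gaussian with mean $0$, variance $1$ and fourth moment $\mu_4>1$, and $\|\eta\|_1\le\epsilon$. In the *Gaussian model*, they are standard normal and $\epsilon=0$.

We write $A$ for the $m\times n$ matrix with rows $a_i^T$, and $L=\log n$ with $n\ge2$. The $j$th row of a matrix $M$ is $M_j$, viewed as a vector. The spectral, Frobenius and nuclear norms are $\|M\|$, $\|M\|_F$ and $\|M\|_*$.

### 2.2. Compressible Covariance Structures

Let $\Sigma\succeq0$ have rank $r$. Let $\omega$ index its $k$ nonzero rows, and put $\Omega=\omega\times\omega$. Let $U=[u_1,\dots,u_r]$ contain its orthonormal eigenvectors, with $u_1$ the leading one. Define

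$$Q=I-UU^T,\qquad S=\operatorname{sign}(\Sigma),\qquad \nu=\max\{0,-\lambda_{\min}(S)\}.$$

The *effective sparsity* of $\Sigma$ is

$$s=s(\Sigma)=\max\{\|u\|_1^2:\ u\in\operatorname{range}\Sigma,\ \|u\|_2=1\}.$$

We call $\Sigma$ *$\kappa$-balanced* if $\|u\|_1^2\ge s/\kappa$ for all such $u$. By duality,

$$\|U^Tw\|_2\le\sqrt s\,\|w\|_\infty,\qquad \|SU\|_F\le\sqrt{ks},\qquad \|U^TSU\|\le s.\tag{4}$$

Averaging the square of the first inequality over random signs $w$ gives $r\le s$. Cauchy–Schwarz gives $s\le\min\{k,\sum_l\|u_l\|_1^2\}$.

In the *power-law model* with exponent $\alpha\ge0$, we take $\Sigma=VV^T$. For $j\le k$ the $j$th row of $V$ is $w_j\theta_j$, where $w_j=j^{-\alpha}$ and the $\theta_j$ are independent uniform unit vectors in $\mathbb R^r$. The other rows are zero, and $V$ is independent of $A$.

**Lemma 1.** *Fix $r\ge2$, $\alpha\ge0$ and $\delta>0$. There are constants $c,C,\kappa>0$ such that the following holds for all large $k$ with probability at least $1-\delta$. The matrix $\Sigma$ has rank $r$, is $\kappa$-balanced, has no zero entry in $\Omega$, and satisfies*

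$$\nu\ge ck,\qquad c\,\frac{\|w\|_1^2}{\|w\|_2^2}\le s\le C\,\frac{\|w\|_1^2}{\|w\|_2^2}.$$

*Moreover, the $j$th entry of each eigenvector $u_l$ has magnitude at most $Cj^{-\alpha}/\|w\|_2$.*

## 3. ALGORITHMS AND THEORETICAL GUARANTEES

Our main theorem bounds the sample complexity of (2) from both sides. Put $\ell=\log k$ if $r=2$, and $\ell=1$ if $r\ge3$.

**Theorem 1.** *Consider the Gaussian model, and let $\Sigma$ be $\kappa$-balanced with rank $r\ge2$. There are constants $c,C>0$, depending only on $r$ and $\kappa$, with the following properties.*

*(i) Suppose $\Sigma$ has no zero entry in $\Omega$. Then*

$$\mathbb P\{\Sigma\text{ solves (2) for some }\tau\ge0\}\le\frac{Cm}{\min\{n,\ k+s^2+\nu^2s^{-4/(r+2)}/\ell\}}.\tag{5}$$

*If $s\le\sqrt k$, this constant $C$ does not depend on $\kappa$.*

*(ii) Suppose that*

$$m\ge C\min\{n,\ s^2+k^2s^{-4/(r+2)}\}\log n.\tag{6}$$

*Then with probability at least $1-C/n$, $\Sigma$ is the unique solution of (2) for every $\tau\in[0,c\sqrt{m/\log n}]$.*

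The bounds match up to logarithms whenever $\nu$ is of order $k$. Part (i) allows $\tau$ to depend on $\Sigma$ and on the measurements, while part (ii) includes $\tau=0$. For these matrices, tuning the trace weight therefore saves at most logarithmic factors.

### 3.1. Necessity of the Sign Term

Suppose $s\le\sqrt k$ and $s$ is polylogarithmic, as in the compressible regime of [1]. At fixed rank, $O((ks+\nu^2)\log n)$ measurements suffice. This is (3), and we rederive it in Section 4.3.

Together with Theorem 1, this places the threshold at $\min\{n,k+\nu^2\}$ up to logarithms, for *each* such matrix without zero entries in $\Omega$. Entries of arbitrarily small magnitude can thus determine the cost of exact recovery through their signs alone.

### 3.2. Applications to Power-Law Models

Let $\alpha_r=(r+6)/(2r+8)$ and define

$$e_r(\alpha)=\begin{cases}2,&0\le\alpha\le1/2,\\ 4(1-\alpha),&1/2\le\alpha\le\alpha_r,\\ 2-8(1-\alpha)/(r+2),&\alpha_r\le\alpha\le1,\\ 2,&\alpha\ge1.\end{cases}$$

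**Corollary 1.** *Consider the Gaussian and power-law models with $r\ge2$ and $\alpha$ fixed. Fix $b>0$, and let $k\to\infty$ with $k^2\le n\le k^{O(1)}$. The following hold with probability tending to one.*

- *If $m\ge k^{e_r(\alpha)+b}$, then $\Sigma$ is the unique solution of (2) with $\tau=0$.*
- *If $m\le k^{e_r(\alpha)-b}$, then $\Sigma$ solves (2) for no $\tau\ge0$.*

The exponent is smallest at $\alpha_r$, where it equals $2-4/(r+4)$.

The proof explains why faster decay then hurts. A dual certificate must place a large negative weight on the measurements to compensate for $\nu$. This is cheapest on measurements nearly orthogonal to the range of $\Sigma$. Such measurements are rare, and concentrating weight on them creates fluctuations outside the support. The $\ell_1$ subdifferential absorbs these fluctuations only up to size $\sqrt s$.

### 3.3. Near-Optimal Estimation Without a Sign Condition

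A first attempt at a remedy is to add the penalty $\|M\|_{1,2}=\sum_j\|M_j\|_2$. This cannot lower the best exponent of Corollary 1.

**Theorem 2.** *In the setting of Corollary 1, let $m\le k^{2-4/(r+4)-b}$. With probability tending to one, there are no weights $\gamma_1,\gamma_2,\gamma_3\ge0$, not all zero, for which $\Sigma$ minimizes $\gamma_1\|M\|_1+\gamma_2\|M\|_{1,2}+\gamma_3\operatorname{tr}M$ over the feasible set of (2).*

We propose instead to solve, for a parameter $t\ge1$,

$$\min_M\ \|M\|_{[t]}:=\sum_{j=1}^n\max\{\|M_j\|_1,\sqrt t\,\|M_j\|_2\}\quad\text{subject to}\quad M\succeq0,\ \ \|y-\mathcal A(M)\|_1\le\epsilon.\tag{7}$$

This is a semidefinite program of polynomial size. On a nonzero compressible row the $\ell_2$ term attains the maximum, so there is a subgradient in which no sign vector appears. On a zero row the full $\ell_1$ penalty remains available.

**Theorem 3.** *Consider the sub-Gaussian model with $1\le t\le k\le n$ and $m\ge Ckt\log n$. With probability at least $1-n^{-6}$, every solution $\hat\Sigma$ of (7) satisfies*

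$$\|\hat\Sigma-\Sigma\|_F\le C\Big(\frac{\|\Sigma_c\|_*}{\sqrt t}+\frac{\|\Sigma_c\|_{[t]}}{\sqrt{kt}}+\frac{\epsilon}{m}\Big)\tag{8}$$

*simultaneously for all $\Sigma=\Sigma_0+\Sigma_c\succeq0$ such that $\Sigma_0\succeq0$ has at most $k$ nonzero rows and $s(\Sigma_0)\le t$. The constant $C$ depends only on the law of the entries of $a_i$.*

Suppose the $j$th largest entry of each eigenvector is $O(j^{-\alpha})$ with $\alpha>1$. Then $s=O(r)$, so (7) is exact with $O(kr\log n)$ noiseless measurements. For $\alpha=1$ there is an extra factor $\log^2k$. The rank may grow with $k$, and the signs and eigenvalues are arbitrary. On the power-law model with $\alpha\ge1$ and fixed $r\ge2$, replacing (2) by (7) lowers the exponent of $k$ from $2$ to $1$.

## 4. PROOFS

We use the Chernoff, Bernstein and Hanson–Wright inequalities and standard net bounds [15]. We also use that a $p\times q$ standard Gaussian matrix with $p\ge q$ has $\sigma_{\min}\ge\sqrt p-\sqrt q-x$ with probability at least $1-e^{-x^2/2}$.

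Constants may change from line to line. In Sections 4.1 and 4.6 they depend only on the law of the entries. Elsewhere they may depend on $r$ and $\kappa$, and on the fixed parameters of the power-law model.

In the Gaussian model we put

$$g_i=U^Ta_i,\qquad \rho=s^{-1/(r+2)}\le1.$$

The $g_i$ are standard Gaussian in $\mathbb R^r$ and independent of the $Qa_i$.

### 4.1. Two Uniform Estimates

**Lemma 2.** *Let $x_1,\dots,x_d$ be i.i.d. elements of a Euclidean space, with $d\ge6kL$. Let $\mathcal N_1$ and $\mathcal N_2$ have at most $n^{6k}$ and $n^6$ points, with $\|\langle x_1,v\rangle\|_{\psi_1}\le K$ for every $v$ in either set. Let $\mathcal K$ be the symmetric convex hull of $k^{-1/2}\mathcal N_1\cup\mathcal N_2$. If $\varphi$ is $1$-Lipschitz and $\varphi(0)=0$, then with probability at least $1-n^{-6}$,*

$$\sup_{v\in\mathcal K}\Big|\frac1d\sum_i\varphi(\langle x_i,v\rangle)-\mathbb E\varphi(\langle x_1,v\rangle)\Big|\le CK\sqrt{L/d}.$$

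*Proof.* Put $q=6L$ and $T_v=d^{-1}\sum_i\varepsilon_i\langle x_i,v\rangle$, with independent random signs $\varepsilon_i$. By symmetrization and contraction [16, Lemma 6.3 and Theorem 4.12], the $q$th moment norm of the supremum is at most four times that of $\sup_{\mathcal K}|T_v|$. The latter supremum is attained at a generator of $\mathcal K$.

For $v\in\mathcal N_1\cup\mathcal N_2$ and $1\le p\le d$, Bernstein's inequality gives $(\mathbb E|T_v|^p)^{1/p}\le CK\sqrt{p/d}$. A maximum over $e^p$ points increases this bound by at most a factor $e$. Take $p=kq$ for $\mathcal N_1$ and $p=q$ for $\mathcal N_2$, and apply Markov's inequality to the $q$th power. ∎

**Lemma 3.** *Consider the sub-Gaussian model with $m\ge CkrL$. With probability at least $1-n^{-6}$,*

$$\|H\|_F+|\operatorname{tr}H|\le C\Big[\frac{\|\mathcal A(H)\|_1}{m}+\sqrt{\frac Lm}\Big(\sqrt k\,\|\Sigma_c\|_*+\|H_{\Omega^c}\|_1\Big)\Big]\tag{9}$$

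*for all $\Omega=\omega\times\omega$ with $|\omega|\le k$, and all $H=M-\Sigma_0-\Sigma_c$ with $M,\Sigma_0\succeq0$, $\operatorname{rank}\Sigma_0\le r$ and $\Sigma_c$ symmetric.*

*Proof.* The variable $a^THa$ has mean $\operatorname{tr}H$ and variance at least $\min\{2,\mu_4-1\}\|H\|_F^2$. By Hanson–Wright, its centered fourth moment is at most $C\|H\|_F^4$. Hölder's inequality gives $\mathbb E|a^THa-\operatorname{tr}H|\ge c\|H\|_F$, and hence

$$\mathbb E|a^THa|\ge c(\|H\|_F+|\operatorname{tr}H|).$$

Apply Lemma 2 with $x_i=a_ia_i^T$ and $\varphi=|\cdot|$. Let $\mathcal N_2$ consist of the matrix units. For each set of $k$ coordinates, take a $1/2$-net of its unit sphere with at most $5^k$ points, and place all products $vv'^T$ of its points in $\mathcal N_1$. The unit ball lies in twice the convex hull of such a net. The spectral decomposition of $H_\Omega$ therefore shows that $H\in(4\sqrt k\|H\|_*+\|H_{\Omega^c}\|_1)\mathcal K$. This proves (9) with $\|H\|_*$ in place of $\|\Sigma_c\|_*$.

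Since $-H\preceq\Sigma_0+\Sigma_c$, Weyl's inequality gives $\lambda_{r+j}(-H)\le\lambda_j(\Sigma_c)$, with eigenvalues in decreasing order. Thus

$$\|H\|_*\le|\operatorname{tr}H|+2\sqrt r\,\|H\|_F+2\|\Sigma_c\|_*.$$

The first two terms are absorbed into the left side of (9), because $m\ge CkrL$. ∎

### 4.2. Proof of Theorem 1(i)

Let $\Psi$ be the denominator in (5). Fix $\delta\in(0,1)$ and put $\bar m=m/\delta$. It suffices to show that the probability in (5) is at most $\delta$ when $\bar m\le c_0\Psi$, for a small constant $c_0$.

**Step 1: a good event.** If $\nu>0$, let $v$ be a unit vector with $Sv=-\nu v$. It is supported on $\omega$. If $\nu=0$, let $v=0$. Put

$$\xi_i=\langle a_i,Qv\rangle,\qquad R=\sum_i\frac{\xi_i^4}{\|g_i\|_2^2}\,\mathbf 1\{\|g_i\|_2<\rho|\xi_i|\}.$$

We claim that with probability at least $1-\delta$,

$$\sigma_{\min}(A)^2\ge\frac n2,\quad \sum_i\|g_i\|_2^2\le\frac n4,\quad \sum_i\|g_i\|_2^4\le C\bar m,\quad R\le C\bar m\,\ell\rho^{r-2}.\tag{10}$$

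Since $1\le m\le c_0\delta n$, the first bound fails with probability at most $e^{-n/200}\le\delta/5$. The next two each fail with probability at most $\delta/5$, by Markov's inequality.

For $r\ge3$ we have $\mathbb E[\|g_i\|_2^{-2}\mathbf 1\{\|g_i\|_2<x\}]\le Cx^{r-2}$. As $\xi_i$ is independent of $g_i$, this gives $\mathbb ER\le Cm\rho^{r-2}$.

For $r=2$, all $\|g_i\|_2^2$ exceed $1/(4\bar m)$ except with probability $\delta/8$. The expectation of $R$ restricted to this event is at most $Cm\log(4\bar m)\le Cm\log k$. In both cases Markov's inequality completes (10).

**Step 2: the certificate.** Assume (10), and suppose $\Sigma$ solves (2). Normalize $\|\Sigma\|=1$. For $p\in\mathbb R^m_+$ define $M_p=A^\dagger\operatorname{diag}(p)A^{\dagger T}\succeq0$. Then

$$\mathcal A(M_p)=p,\qquad \|M_p\|_F\le2\|p\|_2/n,\qquad \operatorname{tr}M_p\le2\|p\|_1/n.$$

Almost surely all $y_i>0$, so $M_y+I-A^\dagger A$ is feasible and positive definite. The optimality conditions therefore apply. They give $z\in\mathbb R^m$ and symmetric matrices $W,P$ such that

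$$Y:=\sum_iz_ia_ia_i^T=W+\tau I-P,\qquad P\succeq0,\quad PU=0,\tag{11}$$

where $W$ has entries in $[-1,1]$ and equals $S$ on $\Omega$.

In particular, each $(S+\tau I)u_l$ lies in the span of the restrictions of the $a_i$ to $\omega$. If $m\le k-2$, this span almost surely meets each fixed subspace $\operatorname{span}\{Su_l,u_l\}$ only at zero. That would contradict $\langle S+\tau I,\Sigma\rangle>0$. Hence $m\ge k-1$.

**Step 3: two bounds on $z$.** Pair (11) with $M_p$ and use $\|W\|_F\le n$. This gives $\langle z,p\rangle\le2\|p\|_2+2\tau\|p\|_1/n$. With $p_i=\|g_i\|_2^2\mathbf 1\{z_i>0\}$ we obtain

$$\sum_i(z_i)_+\|g_i\|_2^2\le C\sqrt{\bar m}+\tau/2.\tag{12}$$

Since $0\le y_i\le\|g_i\|_2^2$, the left side is at least $\langle Y,\Sigma\rangle=\|\Sigma\|_1+\tau\operatorname{tr}\Sigma$. Testing $\Sigma$ on $\operatorname{sign}(u_1)$ shows that $\|\Sigma\|_1\ge\|u_1\|_1^2\ge s/\kappa$. Therefore

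$$s+\tau\le C\sqrt{\bar m}.\tag{13}$$

The bound on $s$ is the only use of $\kappa$. When $s\le\sqrt k$, it follows instead from $m\ge k-1$.

By (4), $\sum_iz_i\|g_i\|_2^2=\operatorname{tr}(U^TYU)\ge-rs$. Together with (12) and (13), this gives

$$\sum_i|z_i|\,\|g_i\|_2^2\le C\sqrt{\bar m}.\tag{14}$$

Next, $A^T\operatorname{diag}(z)AU=WU+\tau U$. By (4) and (13), the right side has Frobenius norm at most $\sqrt{ns}+\tau\sqrt r\le C\sqrt{ns}$. The bound on $\sigma_{\min}(A)$ then yields

$$\sum_iz_i^2\|g_i\|_2^2\le Cs.\tag{15}$$

**Step 4: the negative eigenvector.** By (11), $v^TYv\le\tau-\nu$. Also $\langle a_i,v\rangle^2\le2\|g_i\|_2^2+2\xi_i^2$. Split the indices according to whether $\|g_i\|_2\ge\rho|\xi_i|$, and apply Cauchy–Schwarz to those for which this fails. We get

$$\nu\le\tau+4\rho^{-2}\sum_i|z_i|\|g_i\|_2^2+2\Big(R\sum_iz_i^2\|g_i\|_2^2\Big)^{1/2}\le C\rho^{-2}\sqrt{\bar m\ell}.$$

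The last step uses (10), (13)–(15) and $s\rho^{r-2}=\rho^{-4}$.

Thus $\bar m$ is at least a constant multiple of each of $k$, $s^2$ and $\nu^2\rho^4/\ell$. For small $c_0$ this contradicts $\bar m\le c_0\Psi$. ∎

### 4.3. Proof of Theorem 1(ii)

Let $M$ be feasible, with objective value at most that of $\Sigma$, and put $H=M-\Sigma$. We show that $H=0$.

If $m\ge CnL$, this follows from Lemma 3 with $\omega=\{1,\dots,n\}$. So assume $m\ge C_0L(s^2+k^2\rho^4)$ for a large constant $C_0$. Since $s^2+k^2\rho^4\ge2ks\rho^2$ and $s\rho^{r+2}=1$,

$$m\rho^r\ge C_0L\max\{k,\ k^2\rho^2/s\}.\tag{16}$$

In particular Lemma 3 applies, and gives

$$\|H\|_F+|\operatorname{tr}H|\le C\sqrt{L/m}\;\|H_{\Omega^c}\|_1.\tag{17}$$

Decompose $H=UH_0U^T+ZU^T+UZ^T+X$, where $H_0=U^THU$, $Z=QHU$ and $X=QMQ\succeq0$. The objective inequality implies $\tau\operatorname{tr}H+\langle S,H\rangle+\|H_{\Omega^c}\|_1\le0$. By (4),

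$$\|H_{\Omega^c}\|_1+\langle S,X\rangle\le\tau|\operatorname{tr}H|+\sqrt r\,s\|H\|_F+2\sqrt{ks}\,\|Z\|_F.\tag{18}$$

The simple bound $\langle S,X\rangle\ge-\nu\operatorname{tr}X\ge-\nu(|\operatorname{tr}H|+\sqrt r\|H\|_F)$, inserted in (17) and (18), proves the rate $(ks+\nu^2)L$ used in Section 3.1. It needs no balance assumption. To obtain (6), we control $Z$ and $X$ by the small measurements instead.

**Step 1: the small measurements.** Let $D=\{i:\|g_i\|_2\le\rho\}$ and $d=|D|$. Each index lies in $D$ with probability at least $c\rho^r$. By (16) and Chernoff's bound, with probability at least $1-1/n$,

$$d\ge C_1L\max\{k,\ k^2\rho^2/s\},\tag{19}$$

where $C_1$ grows with $C_0$. Condition on $D$, and define

$$\zeta=\sum_{j\notin\omega}\|Z_j\|_2,\qquad \Delta=\frac1d\sum_{i\in D}a_i^TXa_i,\qquad x_i=Qa_ig_i^T\quad(i\in D).$$

The $x_i$ are i.i.d. For a fixed matrix $Z=QZ$, rotational invariance gives $\mathbb E\langle x_i,Z\rangle=0$ and $\mathbb E\langle x_i,Z\rangle_+\ge c\rho\|Z\|_F$.

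Apply Lemma 2 with $K=C\rho$, once with $\varphi(x)=x$ and once with $\varphi(x)=x_+$. Take for $\mathcal N_2$ the $n\times r$ matrix units. Take for $\mathcal N_1$ the matrices with a single nonzero column, drawn from a $1/2$-net of the unit sphere of $\mathbb R^\omega$. Uniformly in $Z$, both empirical means then differ from their expectations by at most

$$\mathcal E=C\rho\sqrt{L/d}\,\big(\sqrt k\,\|Z\|_F+\zeta\big).$$

For $i\in D$, the equation $a_i^THa_i=0$ implies

$$2\langle x_i,Z\rangle+a_i^TXa_i\le\rho^2\|H\|_F.$$

Because $X\succeq0$, we have $2\langle x_i,Z\rangle_+\le\rho^2\|H\|_F$. Averaging gives $c\rho\|Z\|_F\le\rho^2\|H\|_F+\mathcal E$. Averaging the displayed inequality itself gives $\Delta\le\rho^2\|H\|_F+2\mathcal E$. By (19), the term with $\|Z\|_F$ in $\mathcal E$ can be absorbed, so

$$\|Z\|_F+\Delta/\rho\le C\big(\rho\|H\|_F+\sqrt{L/d}\;\zeta\big).\tag{20}$$

**Step 2: a regression matrix.** Let $\mathcal V$ be the space of vectors supported on $\omega$ and orthogonal to the range of $\Sigma$. Restrict $A$ to the rows in $D$. Let $A_1$ be its action on $\mathcal V$, and let $A_2$ consist of its columns outside $\omega$. These are independent standard Gaussian matrices.

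Put $B=A_1^\dagger A_2$, with columns $b_j\in\mathcal V$, and take $B=0$ if $\mathcal V=\{0\}$. Let $\mathcal S=\{\operatorname{sign}(U\theta):\theta\in\mathbb R^r\}$. This set contains the rows of $S$. It has at most $(2k+1)^r$ elements, by the usual count of the faces of an arrangement of $k$ hyperplanes in $\mathbb R^r$.

We claim that with probability at least $1-1/n$, for all $\sigma\in\mathcal S$ and $j,l\notin\omega$,

$$A_1^TA_1\succeq\frac d2I_{\mathcal V},\qquad |\langle\sigma,b_j\rangle|\le\frac18,\qquad |b_j^TSb_l|\le\frac18.\tag{21}$$

The first bound is the Gaussian singular value estimate. For the others, note that given $A_1$, the vector $b_j$ is Gaussian with covariance $(A_1^TA_1)^{-1}$. By the inverse Wishart identity [17, Theorem 3.2.12] and rotational invariance, $b_j$ has the law of $\tilde g/\chi$. Here $\tilde g$ is standard Gaussian on $\mathcal V$, and $\chi^2$ is an independent chi-square variable with $d-k+r+1$ degrees of freedom. For $j\ne l$, the vector $(b_j+b_l)/\sqrt2$ has the same law.

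We have $\|S\|_F\le k$ and $|\mathbb E\,\tilde g^TS\tilde g|\le k+rs\le(r+1)k$. Hence

$$\chi^2\ge d/2,\qquad \max_{\sigma\in\mathcal S}|\langle\sigma,\tilde g\rangle|\le C\sqrt{kL},\qquad |\tilde g^TS\tilde g|\le CkL,$$

except with probability $n^{-4}$. A union bound over the at most $n^2$ vectors, polarization and (19) prove (21).

**Step 3: controlling the sign term.** Write $X=FF^T$. Split the rows of $F$ into $F_1$, on $\omega$, and $F_2$, off $\omega$. The columns of $F_1$ lie in $\mathcal V$. Put

$$\tilde F=F_1+BF_2,\qquad f=\sqrt k\,\|\tilde F\|_F,\qquad x^2=\|F_2F_2^T\|_1\quad(x\ge0).$$

Projection onto the range of $A_1$ gives $d\Delta=\|A_1F_1+A_2F_2\|_F^2\ge\|A_1\tilde F\|_F^2$. Thus $f^2\le2k\Delta$.

For $j\notin\omega$, the part on $\omega$ of the $j$th column of $H$ equals $UZ_j$ plus the corresponding column of $F_1F_2^T$. Test it against $\operatorname{sign}(UZ_j)\in\mathcal S$, and let $E$ have these sign vectors as columns. Balance gives $\|UZ_j\|_1\ge\sqrt{s/\kappa}\,\|Z_j\|_2$. Hence

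$$\tfrac12\|H_{\Omega^c}\|_1\ge\sqrt{s/\kappa}\;\zeta+\langle EF_2,F_1\rangle+\tfrac12x^2.$$

Now substitute $F_1=\tilde F-BF_2$. The entries of $E^TE$ and $E^TB$ have magnitude at most $k$ and $1/8$, respectively. Therefore

$$\langle EF_2,F_1\rangle\ge-fx-x^2/8.$$

The entries of $(SB)^TSB$ and $B^TSB$ have magnitude at most $k/64$ and $1/8$. With $\|S\|\le k$, this gives

$$\langle S,X\rangle=\langle F_1,SF_1\rangle\ge-f^2-fx/4-x^2/8.$$

Add these bounds, and use $x^2/4-5fx/4-f^2\ge-3f^2$. The result is

$$\tfrac12\|H_{\Omega^c}\|_1+\langle S,X\rangle\ge\sqrt{s/\kappa}\;\zeta-6k\Delta.\tag{22}$$

**Step 4: conclusion.** Combine (18), (20) and (22), and use $\rho\sqrt{ks}\le s+k\rho^2$:

$$\tfrac12\|H_{\Omega^c}\|_1+\sqrt{s/\kappa}\;\zeta\le C(\tau+s+k\rho^2)\big(\|H\|_F+|\operatorname{tr}H|\big)+C(\sqrt{ks}+k\rho)\sqrt{L/d}\;\zeta.$$

Take $C_0$ large and the constant $c$ in the range of $\tau$ small. By (19), the last term is at most $\sqrt{s/\kappa}\,\zeta$. By (17), the first term on the right is at most $\frac14\|H_{\Omega^c}\|_1$. Hence $H_{\Omega^c}=0$, and (17) gives $H=0$. None of the events used depends on $\tau$. ∎

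### 4.4. Proofs of Lemma 1 and Corollary 1

The claims about the rank and the zero entries hold almost surely.

Choose three unit vectors at mutual angles of $120^\circ$, and spherical caps of radius $10^\circ$ around them. With probability tending to one, each cap contains $q=\lceil ck\rceil$ of the $\theta_j$. Inner products are positive within a cap and negative between caps. The indicator vector of these $3q$ indices has Rayleigh quotient $(3q^2-6q^2)/(3q)=-q$ for $S$. Thus $\nu\ge ck$.

Next, form $\lfloor k/r\rfloor$ consecutive blocks of $r$ indices. The matrices $\sum_j\theta_j\theta_j^T$ over the blocks are identically distributed and almost surely positive definite. Choose $c'>0$ so that the least eigenvalue of each is below $c'$ with probability at most $\delta/8$, and call such a block bad.

For $\beta\in\{\alpha,2\alpha\}$, give the $h$th block the weight $(hr)^{-\beta}$. By Markov's inequality, the bad blocks carry at most half of the total weight, except with probability $\delta/4$. On these two events,

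$$\sum_{j\le k}j^{-\beta}\theta_j\theta_j^T\succeq c\Big(\sum_{j\le k}j^{-\beta}\Big)I,\qquad\beta\in\{\alpha,2\alpha\}.$$

For a unit vector $\theta$ we have $\langle\theta_j,\theta\rangle^2\le|\langle\theta_j,\theta\rangle|\le1$. It follows that $c\|w\|_p\le\|V\theta\|_p\le\|w\|_p$ for $p=1,2$. The remaining claims of Lemma 1 follow by normalizing $V\theta$.

Up to factors $k^{o(1)}$, the ratio $\|w\|_1^2/\|w\|_2^2$ equals $k$ for $\alpha\le1/2$, equals $k^{2-2\alpha}$ for $1/2\le\alpha\le1$, and equals $1$ for $\alpha\ge1$. Hence $s^2+k^2s^{-4/(r+2)}=k^{e_r(\alpha)+o(1)}$. Corollary 1 follows from Theorem 1 by letting $k\to\infty$ and then $\delta\to0$. ∎

### 4.5. Proof of Theorem 2

Condition on the event of Lemma 1, and normalize $\|\Sigma\|=1$. Adding measurements keeps $\Sigma$ a minimizer, so we may assume $b\le1/3$ and $m\ge k$. As $m=o(n)$, the first three bounds in (10) hold with $\bar m=m$ and probability tending to one.

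If $\Sigma$ is a minimizer, the certificate (11) takes the form

$$Y=\gamma_1W+\tfrac12\gamma_2(G+G^T)+\gamma_3I-P.$$

Here the rows of $G$ have norm at most one, and $G_j=\Sigma_j/\|\Sigma_j\|_2$ for $j\in\omega$. We have $\|G\|_F\le\sqrt n$ and $\|\Sigma\|_{1,2}\ge\|\Sigma u_1\|_1\ge\sqrt{s/\kappa}$. Step 3 of Section 4.2 therefore gives

$$\gamma_1s/\kappa+\gamma_2\sqrt{s/\kappa}+\gamma_3\le\sum_i(z_i)_+\|g_i\|_2^2\le C(\gamma_1+\gamma_2/\sqrt n)\sqrt m+\gamma_3/2.$$

Since $m=o(n)$, this forces $\gamma_1>0$. After rescaling to $\gamma_1=1$, we obtain $s+\gamma_2\sqrt s+\gamma_3\le C\sqrt m$. Also $|\langle G,UU^T\rangle|\le\|UU^T\|_{1,2}\le r\sqrt s$. Hence (14) holds again, with $\bar m=m$.

Let $v$ and $\mathcal V$ be as before. Since $s\le C\sqrt m=o(k)$ and $\nu\ge ck$, inequality (4) gives

$$(Qv)^TS(Qv)\le-\nu+2\sqrt{ks}+s\le-\nu/2.$$

Let $D_0$ index the $\lceil c'k\rceil$ smallest values of $\|g_i\|_2$, for a small constant $c'$. Let $h$ be the projection of $Qv$ onto the subspace of $\mathcal V$ orthogonal to all $a_i$ with $i\in D_0$. This subspace is uniformly random, so $\|h-Qv\|_2^2\le2c'$ with probability tending to one. Because $\|S\|\le k$, a small enough $c'$ ensures $h^TSh\le-\nu/4$. Moreover $h^TGh=0$, since $h\in\mathcal V$.

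With probability tending to one, every $i\notin D_0$ satisfies

$$\|g_i\|_2\ge c(k/m)^{1/r}\qquad\text{and}\qquad\langle a_i,h\rangle^2\le C\log k.$$

The first bound follows from $\mathbb P\{\|g_i\|_2\le x\}\le x^r$ and Chernoff's inequality. The second holds because, given all the $g_j$, the vector $h$ is independent of these $Qa_i$.

It follows that $\langle a_i,h\rangle^2\le C(m/k)^{2/r}\|g_i\|_2^2\log k$ for every $i$. Testing $Y$ on $h$ and using (14) gives

$$ck\le\nu/4\le\gamma_3+\sum_i|z_i|\langle a_i,h\rangle^2\le C(m/k)^{2/r}\sqrt m\,\log k.$$

For $m\le k^{2-4/(r+4)-b}$ the right side is $o(k)$, a contradiction. Finally, let $\delta\to0$ in Lemma 1. ∎

### 4.6. Proof of Theorem 3

Let $\omega$ index the nonzero rows of $\Sigma_0$. Define $G_j=\sqrt t\,(\Sigma_0)_j/\|(\Sigma_0)_j\|_2$ for $j\in\omega$, and $G_j=0$ otherwise. Then $\|G\|_F\le\sqrt{kt}$.

The rows of $\Sigma_0$ lie in its range and $s(\Sigma_0)\le t$, so $\langle G,\Sigma_0\rangle=\|\Sigma_0\|_{[t]}$. For a symmetric matrix $M$, use the $\ell_2$ term on the rows in $\omega$ and the $\ell_1$ term on the other rows. This gives

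$$\|M\|_{[t]}\ge|\langle G,M\rangle|+\tfrac12\|M_{\Omega^c}\|_1.$$

Put $H=\hat\Sigma-\Sigma$. Since $\Sigma$ is feasible,

$$\tfrac12\|\hat\Sigma_{\Omega^c}\|_1\le\|\Sigma\|_{[t]}-\langle G,\hat\Sigma\rangle\le2\|\Sigma_c\|_{[t]}+\sqrt{kt}\,\|H\|_F.$$

Hence $\|H_{\Omega^c}\|_1\le5\|\Sigma_c\|_{[t]}+2\sqrt{kt}\,\|H\|_F$. We also have $\|\mathcal A(H)\|_1\le2\epsilon$ and $\operatorname{rank}\Sigma_0\le s(\Sigma_0)\le t$.

Apply Lemma 3 with $r=\lfloor t\rfloor$. Because $m\ge CktL$, the multiple of $\|H\|_F$ on the right of (9) can be absorbed into the left side. What remains is (8). ∎

## 5. CONCLUSIONS

In rank two and above, the negative spectrum of the sign matrix is a real obstruction to exact recovery by trace and $\ell_1$ minimization. For generic power-law matrices it leads to the sample complexity $s^2+k^2s^{-4/(r+2)}$, up to logarithms, which is smallest at an intermediate decay rate. A row-wise maximum of two norms avoids the obstruction. Under fast decay it comes within a factor $\log n$ of the number of degrees of freedom.

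Our lower bounds concern exact recovery from Gaussian measurements and do not quantify the error below the threshold. The exact logarithmic factors remain open, as does the threshold when $s$ is large and $\nu$ is much smaller than $k$.
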